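# Minimax-Optimal Personalized Federated Learning below One Bit per Parameter via Client-Specific Lifting of Random Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-based methods for personalized federated learning (PFL) never transmit a model, and it has been unclear how much of the statistical benefit of collaboration they can retain. We determine this for smooth convex losses when each client exchanges at most $B\le d$ bits during the whole of training, where $d$ is the number of parameters. The minimax excess risk is characterized up to absolute constants, and it does not depend on $d$. If the gradient noise of each client is concentrated on $r$ unknown directions, which may differ across clients, then multiplying the effective sample size by $G$ costs $\Theta(rG)$ bits. If these directions lie mostly in a common subspace of dimension $p$, the cost falls to $p\log(1+rG/p)$, up to a doubly logarithmic factor. The optimal protocol keeps only a random sketch at the server, and each client lifts this sketch into its own noise subspace. The lower bounds hold for all interactive protocols.

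**Keywords:** Personalized federated learning; communication complexity; random sketching; minimax risk

## 1. Introduction

In federated learning, $K$ clients with $n$ samples each hope to perform like one learner with $nK$ samples. Personalized federated learning (PFL) seeks this gain while leaving every client with its own model. For a model with $d$ parameters, standard methods move $\Omega(d)$ bits over every link. The methods pFed1BS of Cheng et al. [2] and pFedLMS of Zhang et al. [1] use a different architecture. The server holds no model, only quantized random sketches are exchanged, and each client turns the shared sketch into a model locally.

What this architecture can achieve has remained open. The analyses in [1, 2] bound a stationarity measure up to a nonvanishing drift term. They do not compare the learned models with those that the clients could train alone. Two questions therefore remain. How much of the gain from collaboration survives on a total budget of $B\le d$ bits per client? Should those bits be spent on more sketch rows, or on more thresholds per row?

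A budget $B\ll d$ cannot describe a model, and the row space of a short random sketch is nearly orthogonal to any fixed direction. However, a client only needs to correct its own statistical error. That error is driven by its gradient noise, whose leading directions it can estimate from its own data. We propose an algorithm, pFedLift, in which the shared sketch determines a client's model along these directions and local training determines the rest. The directions themselves are never communicated.

### 1.1. Main Contributions

Let $L$ be the smoothness, $D$ the size of the optimal models, $\delta$ their spread across clients, and $\sigma$ the noise level at the optimum. Let $\sigma_\perp^2$ bound the noise variance outside each client's top $r$ directions. Section 4 gives the precise assumptions.

1) We prove that, for $n\le d$ and $1\le B\le d$, the minimax excess risk is, up to absolute constants,
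$$
\frac{D\sigma}{\sqrt{nK}}+\frac{\delta\sigma}{\sqrt n}+\frac{LD^2}{n}+\frac{D}{\sqrt n}\sqrt{\sigma_\perp^2+\sigma^2\min\Big\{1,\frac{r}{\min\{B,n\}}\Big\}} . \tag{1}
$$
The losses need not be linear models, and the Hessians may have full rank.

2) We extend this to clients whose pooled noise is concentrated on $p$ directions. While $B\le p$, a sketch with a constant number of bits per row is optimal. Beyond that point, pFedLift refines the thresholds of $O(p)$ rows. The communication term then decays exponentially in $B/p$, and our two bounds differ only by a factor $O(\log(2+B/p))$ in the budget.

3) We show that both personalization and the lifting matter. A downloaded global model has risk $\Omega(LD^2)$ in this regime. With fewer than $d/2$ sketch rows in total, the updates of [1, 2] cannot improve on the rate of local training, even on instances where pFedLift attains the full $K$-fold gain with $\mathrm{polylog}(K)$ bits.

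### 1.2. Related Work

Minimax rates for strongly convex PFL were obtained by Chen et al. [3] and Yu et al. [4]. The latter also studies the tradeoff with communication, measured in rounds of full $d$-dimensional vectors. Denevi et al. [5] and Khodak et al. [6] learn a shared bias or initialization for convex tasks, again using full vectors. Our two-level regret analysis follows theirs.

The closest work on sublinear communication is that of Acharya et al. [7]. For identically distributed clients and $\ell_2$-bounded linear models, they reach the pooled rate with $\widetilde O(nK)$ bits per client. Their result for general convex losses requires $\ell_1$-bounded parameters. Other dimension-free guarantees assume a Hessian of small effective rank [8, 9]. Qian et al. [10] exploit $r$-dimensional client data, but first transmit a basis of $rd$ numbers. All of these methods produce a global model, which Proposition 1 rules out in our setting. To our knowledge, (1) is the first matching bound for PFL with sublinear communication.

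Most lower bounds for distributed estimation [11, 12] concern the information that reaches a server. Ours concern a single client's link. The two-party problem behind Lemma 5 is a mean-square relative of Gap-Hamming [13] and correlation estimation [14], and we give a direct proof.

Several ingredients are borrowed. Decoding with side information goes back to Wyner and Ziv [15]. Sharing parameters in a random low-dimensional space appears in multitask feature hashing [16], and preconditioning with gradient second moments appears in AdaGrad [17]. Our quantizer is the stochastic rounding of QSGD [18]. Lemma 3 adapts the Gaussian range-finder argument of Halko et al. [19].

## 2. Problem Formulation

Client $k\in\{1,\dots,K\}$ holds $n$ samples from a distribution $\mathcal P_k$, and all samples are independent. A sample $\xi$ is identified with its loss function $\ell(\cdot;\xi)$ on $\mathbb R^d$. Let $f_k=\mathbb E_{\xi\sim\mathcal P_k}\ell(\cdot;\xi)$, and let $\theta_k^\star$ be a minimizer of $f_k$. Writing $\operatorname{avg}_k=\frac1K\sum_k$, the *risk* of models $\hat\theta_1,\dots,\hat\theta_K$ is
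$$
\operatorname{avg}_k\mathbb E\big[f_k(\hat\theta_k)-f_k(\theta_k^\star)\big].
$$
The gradient noise at the optimum and its covariances are
$$
g_k(\xi)=\nabla\ell(\theta_k^\star;\xi),\qquad \Sigma_k=\mathbb E\,g_kg_k^\top,\qquad \bar\Sigma=\operatorname{avg}_k\Sigma_k .
$$
For a positive semidefinite $A$, let $\|x\|_A^2=x^\top Ax$, and let $\operatorname{tail}_j(A)$ be the sum of all but the $j$ largest eigenvalues. This is the minimum of $\operatorname{tr}((I-Q)A)$ over orthogonal projections $Q$ of rank at most $j$.

Each client has a private link to a server that holds no data. All parties may use public and private randomness, and the number of rounds is unrestricted. On each link, the public randomness and the earlier bits determine who speaks next and when the exchange ends. A client's messages and output depend only on its data, the randomness available to it, and its own transcript.

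In a *$B$-bit protocol*, each link carries at most $B$ bits in total, counting both directions. The minimax risk $\varepsilon^\star(B)$ is the infimum over such protocols of the worst-case risk under Assumptions 1–4 below. The constants in these assumptions are known to the protocol. The covariances are not.

## 3. Algorithm Design

### 3.1. Communication-Efficient Implementation

For $x\in\mathbb R^m$, let $\mathcal Q_\Delta(x)$ round each coordinate, independently and without bias, to one of the two nearest multiples of $\Delta$. This amounts to comparing it with equally spaced, randomly shifted thresholds.

**Lemma 1 (Code length).** *Each coordinate of $\mathcal Q_\Delta(x)$ has variance at most $\Delta^2/4$. If a bound $\|x\|\le a$ is known, then $\mathcal Q_\Delta(x)$ has a fixed-length code of $O\big(m\ln(2+a/(\Delta\sqrt m))\big)$ bits.*

### 3.2. Algorithm

The algorithm runs in stages. A stage takes a preliminary model $\hat\theta_k$ for each client, a sample size $N$, and a target gain $G\in[1,K]$. It uses $2N$ fresh samples per client. Set
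$$
\nu=\frac{\sigma}{\sqrt G},\qquad \eta=\frac{D}{4\nu\sqrt N},\qquad t=\min\{p,\lceil rG\rceil\},\qquad m=32t .
$$
A fresh public matrix $\Phi\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1/m)$ entries.

**Subspace update.** Client $k$ computes $\hat g_i=\nabla\ell(\hat\theta_k;\xi_i)$ on $N$ samples. Let $(\lambda_j,e_j)$ be the eigenpairs of $H_k=\frac1N\sum_i\hat g_i\hat g_i^\top$ in decreasing order. Define
$$
P_k=\sum_{j\le r}e_je_j^\top,\qquad W_k=\sum_{j\le r}\min\Big\{\frac{r\lambda_j}{\nu^2},\,G\Big\}e_je_j^\top,\qquad A_k=I+W_k .
$$
The client's *lift* is $\Lambda_k=P_k\Phi^\top$ if $\|\Phi P_k\|\le2$, and $\Lambda_k=0$ otherwise. Thus $I\preceq A_k\preceq 2GI$ and $\|\Lambda_k\|\le 2$.

**Server update.** The server stores $z\in\mathbb R^m$, initially zero. It splits the clients into $\lceil G\rceil$ cohorts of size at most $2K/G$ and visits each cohort $\mathcal C$ once. It sends $\tilde z=\mathcal Q_{D/\sqrt{rG}}(z)$ to the cohort, receives replies $\tilde y_k$, and sets
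$$
z\leftarrow \operatorname{Proj}_{\{\|z\|\le 2D\}}\Big(z-\frac{G}{64K}\sum_{k\in\mathcal C}\tilde y_k\Big).
$$

**Client update.** On its other $N$ samples $\xi_i'$, client $k$ runs
$$
\theta_1=\Lambda_k\tilde z,\qquad \theta_{i+1}=\theta_i-\eta A_k^{-1}\nabla_i,\qquad \nabla_i=\nabla\ell(\theta_i;\xi_i').
$$
Its new model is drawn uniformly from $\theta_1,\dots,\theta_N$. It forms $y_k=\frac\eta G\Lambda_k^\top\sum_i\nabla_i$, and replaces $y_k$ by zero if $\|y_k\|>128D$. Let $s$ be the least number of the form $2^jD/\sqrt G$, $j=0,1,\dots$, with $s\ge\|y_k\|$. The client sends $j$ and $\tilde y_k=\mathcal Q_{s/\sqrt m}(y_k)$.

*Local training at level $\nu$* means the same recursion with $\theta_1=0$, $A_k=I$ and step $\eta=D/(4\nu\sqrt N)$, without communication.

For $B>0$, define
$$
\psi(B)=\min\Big\{1,\frac{r}{p\,(e^{B/p}-1)}\Big\},\qquad
\gamma(B)^2=\sigma_\perp^2+\frac{L^2D^2}{n}+\sigma^2\Big(\frac1K+\frac{\delta^2}{D^2}+\frac rn+\psi(B)\Big).
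$$

**Algorithm 1 (pFedLift).** The input is $B>0$. Let $C_0=1700$ and $a_j=32C_0^2\,2^{j+2^j}$.

1. Set $\gamma=\gamma(B)$ and $G_\star=\sigma^2/\gamma^2$. Let $J$ be the least $j\ge0$ with $a_j\ge G_\star$.
2. If $J=0$, train locally on all $n$ samples at level $\gamma\sqrt{a_0}$ and stop.
3. Otherwise set $N_j=\lfloor n/2^{j+2}\rfloor$, and train locally on $N_J$ samples at level $\gamma\sqrt{a_J}$.
4. For $j=J-1,\dots,0$, run a stage from the current models with $N=N_j$ and $G=G_\star/a_j$.

## 4. Theoretical Analysis

The main difficulty is that no two clients ever hold the same model or know each other's subspaces. We show that one vector in sketch space nevertheless lifts to a good starting point on average over the clients, and that the server competes with this vector.

**Assumption 1.** Every $\ell(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** There is $\theta^\circ$ with $\|\theta^\circ\|\le D$ and $\operatorname{avg}_k\|\theta_k^\star-\theta^\circ\|^2\le\delta^2$.

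**Assumption 3.** Each $\Sigma_k$ is finite, and $\mathbb E[\|g_k\|^2g_kg_k^\top]\preceq\sigma^2\Sigma_k$.

*Remark 1.* This moment condition has the form used in [20]. It holds if $\|g_k\|\le\sigma$ almost surely, and for Gaussian noise with $3\operatorname{tr}\Sigma_k\le\sigma^2$. Taking traces and applying Jensen's inequality shows that it implies $\operatorname{tr}\Sigma_k\le\sigma^2$.

**Assumption 4.** $\operatorname{tail}_r(\Sigma_k)\le\sigma_\perp^2$ for every $k$, and $\operatorname{tail}_p(\bar\Sigma)\le\sigma_\perp^2$.

*Remark 2.* Assumptions 3 and 4 concern only the noise at the optimum. For $p=d$, no relation between the clients' noise subspaces is assumed.

Throughout, $r$ and $p$ are integers, $\sigma>0$, and
$$
1\le r\le n\le d,\qquad \max\{r,\ln\min\{K,n\}\}\le p\le d,\qquad \delta\le D,\qquad \sigma_\perp\le\sigma\le LD. \tag{2}
$$
Call a stage *admissible* if its preliminary models have risk at most $\nu^2/L$ and
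$$
\nu^2\ge\max\Big\{\sigma_\perp^2,\ \frac{\sigma^2\delta^2}{D^2},\ \frac{\sigma^2r}{N},\ \frac{L^2D^2}{N}\Big\}.
$$

**Lemma 2 (Residual noise).** *In an admissible stage, $\operatorname{avg}_k\mathbb E\operatorname{tr}(A_k^{-1}\Sigma_k)\le78\nu^2$.*

**Lemma 3 (A common sketch).** *In an admissible stage there is $z^\star\in\mathbb R^m$, a function of $\Phi$ and $W_1,\dots,W_K$, such that $\|z^\star\|\le2D$ and*
$$
\operatorname{avg}_k\mathbb E\|\Lambda_kz^\star-\theta_k^\star\|_{A_k}^2\le72D^2 .
$$

The preconditioner therefore reduces the noise variance by a factor of order $G$. Ordinarily it would also enlarge the squared distance to the optimum by that factor. Lemma 3 shows that a lifted sketch removes this cost.

**Lemma 4 (One stage).** *An admissible stage has risk at most $C_0D\nu/\sqrt N$ and uses $O(p\ln(1+rG/p))$ bits per client. Local training at a level $\nu\ge\max\{\sigma,LD/\sqrt N\}$ satisfies the same risk bound.*

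The next two lemmas apply to every $B$-bit protocol. Below, $c$ and $C$ denote positive absolute constants.

**Lemma 5 (Unknown subspaces).** *Let $\rho,q$ be positive integers with $\rho q\le d$ and $q\le n$, and let $0<\tau\le\sigma$. There is an instance satisfying Assumptions 1–3, with $\operatorname{tr}\Sigma_k\le\tau^2$, $\operatorname{rank}\Sigma_k\le\rho$ and $\operatorname{rank}\bar\Sigma\le\rho q$, on which the risk is at least*
$$
\frac{D\tau}{90\sqrt{nq}}\;4^{-B/(\rho q)} .
$$

**Lemma 6 (Unseen directions).** *If $B\le d$, then $\varepsilon^\star(B)\ge c\max\{LD^2/n,\ D\sigma\sqrt r/n\}$.*

These lemmas combine into the main result.

**Theorem 1.** *Suppose that Assumptions 1–4 and (2) hold.*

*(a) For every $B>0$, pFedLift exchanges at most $CB\ln(2+B/p)$ bits with each client and has risk at most $CD\gamma(B)/\sqrt n$.*

*(b) For $1\le B\le d$, we have $\varepsilon^\star(B)\ge cD\gamma(6B)/\sqrt n$.*

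*In particular, $\varepsilon^\star(B)$ equals (1) up to absolute constants for $1\le B\le p$. When $p=d$, this is the entire range $1\le B\le d$.*

For $p=d$, the budget has three regimes. Below $r$ bits, communication does not improve the rate of local training. Between $r$ and $n$ bits, every $r$ bits are worth a constant multiple of one client's data, until another term of (1) dominates. Between $n$ and $d$ bits, the rate does not improve further. The obstacle there is that the client would have to learn directions that do not appear in its data.

Suppose that $\sigma_\perp^2\le\sigma^2/K$, $\delta^2\le D^2/K$ and $n\ge K\max\{r,(LD/\sigma)^2\}$. Then the pooled rate $D\sigma/\sqrt{nK}$ is attainable. For $p=d$ and large $K$, it costs $\Theta(rK)$ bits per client, independently of $d$, $n$ and $L$. For general $p$, one takes $B=p\ln(1+rK/p)$ in part (a).

The theorem also answers the question of rows versus thresholds. A stage with gain $G$ uses $\Theta(\min\{rG,p\})$ rows and $O(\ln(2+rG/p))$ downlink bits per row. So pFedLift first adds coarse rows until the sketch reaches the pooled noise dimension, and then adds thresholds. By part (b), no other use of the budget does better, apart from constants and the factor $\ln(2+B/p)$.

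**Proposition 1.** *(a) Suppose that $B\le d$ and that each client's model is a function of its transcript and the public randomness alone. Then the worst-case risk is at least $cLD^2$, even for identical noiseless clients.*

*(b) Let $V$ be a random subspace of dimension at most $d/2$, drawn independently of the instance and the data. Suppose that a client starts in $V$. Suppose that each update is a linear combination of its current model and its local sample gradients there, plus an arbitrary vector of $V$. If the coefficients are chosen independently of the instance, the data and $V$, then the risk is at least $D\sigma/(14\sqrt n)$ on an instance with identical clients and rank-one noise.*

Part (b) covers pFed1BS and pFedLMS whenever they use at most $d/2-1$ sketch rows over all rounds. Indeed, the gradients of their regularizers lie in the span of those rows, whatever the thresholds are. On the same instance, if $n\ge K(LD/\sigma)^2$, Theorem 1(a) with $r=1$ and $p=\max\{1,\lceil\ln K\rceil\}$ gives risk $O(D\sigma/\sqrt{nK})$ using $\mathrm{polylog}(K)$ bits.

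## 5. Conclusion

We determined the communication–accuracy tradeoff of smooth convex PFL below one bit per parameter. The cost of collaboration is set by the spectrum of the gradient noise and not by the size of the model. A server that holds only a sketch is optimal, provided that each client lifts the sketch into its own noise subspace. The results concern the average risk over clients and assume known class parameters. Adaptation to these parameters, general nonconvex losses, and the factor $\ln(2+B/p)$ for $B\gg p$ remain open.

## Appendix A. Proof of Theorems and Lemmas

We use four standard facts.

**(F1)** By convexity and [21, Theorem 2.1.5], for every $\theta$,
$$
f_k(\theta)-f_k(\theta_k^\star)\le\langle\nabla f_k(\theta),\theta-\theta_k^\star\rangle,\qquad
\mathbb E\|\nabla\ell(\theta;\xi)-g_k(\xi)\|^2\le2L\big(f_k(\theta)-f_k(\theta_k^\star)\big).
$$

**(F2)** Consider an $m\times j$ matrix, $j\le m$, with independent $\mathcal N(0,1/m)$ entries. Its extreme singular values satisfy $s_{\min}\ge1-\sqrt{j/m}-u$ and $s_{\max}\le1+\sqrt{j/m}+u$, each except with probability $e^{-mu^2/2}$ [22, Theorem II.13].

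**(F3)** Let $h$ denote differential entropy [23]. For $Y\in\mathbb R^M$ and any $\mathcal F$-measurable $\hat Y$,
$$
\mathbb E\ln\det\operatorname{Cov}(Y\mid\mathcal F)\ge2h(Y\mid\mathcal F)-M\ln(2\pi e),\qquad
\mathbb E\|Y-\hat Y\|^2\ge\frac{M}{2\pi e}e^{2h(Y\mid\mathcal F)/M}.
$$
Observing a variable with at most $2^B$ values lowers $h$ by at most $B\ln2$. If $Y$ is uniform on $[-a,a]^M$, then observing $Y+\mathcal N(0,a^2I)$ lowers $h$ by at most $\frac M2\ln\frac43$.

**(F4)** If the inputs of two parties, including their private randomness, are independent, then they remain independent given the transcript and the public randomness. This is the rectangle property [24].

### A.1. Proof of Theorem 1

*Part (a).* Put $\nu_j=\gamma\sqrt{a_j}$, so that $\nu_J\ge\sigma$. If $J=0$, the claim follows from the local training bound of Lemma 4.

Let $J\ge1$. Then $2^{J+2}\le a_{J-1}<G_\star\le\min\{K,n\}$. Hence $N_j\ge n/2^{j+3}\ge n/a_j$ for all $j\le J$, and at most $2\sum_jN_j\le n$ samples are used. By the definition of $\gamma$, each $\nu_j$ satisfies the displayed admissibility inequality with $N=N_j$.

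We show by downward induction that the risk $\varepsilon_j$ after step $j$ is at most $C_0D\nu_j/\sqrt{N_j}$. For $j=J$, this is the local training bound. If it holds for $j+1$, then $LD/\sqrt n\le\gamma$ gives
$$
L\varepsilon_{j+1}\le C_0\gamma^2\sqrt{a_{j+1}2^{j+4}}=\gamma^2a_j=\nu_j^2 .
$$
So stage $j$ is admissible, and Lemma 4 applies. At $j=0$ we obtain the stated risk.

Since $G_\star>1$, we have $\psi(B)<1$. Therefore $rG_\star/p\le e^{B/p}-1\le(B/p)e^{B/p}$. Stage $j$ then costs at most
$$
Cp\ln\Big(1+\frac{rG_\star}{pa_j}\Big)\le CB\min\{1,\ e^{B/p}2^{-2^j}\}
$$
bits. Only $O(\ln(2+B/p))$ indices satisfy $2^{2^j}<e^{B/p}$, and the other indices contribute $O(B)$ in total.

*Part (b).* It suffices to prove a lower bound for each of the six terms of $\gamma(6B)^2$. Lemma 6 covers $L^2D^2/n$ and $\sigma^2r/n$. Lemma 5 with $(\rho,q,\tau)=(d,1,\sigma_\perp)$ covers $\sigma_\perp^2$.

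For the term $\sigma^2\psi(6B)$, apply Lemma 5 with $\rho=r$, $\tau=\sigma$ and $q=\min\{\lceil B/r\rceil,\lfloor p/r\rfloor,n\}$. Assumption 4 holds because $rq\le p$. There are three cases.

- If $q=\lceil B/r\rceil$, then $B\le rq$ and $1/q\ge\frac12\min\{1,r/B\}\ge\frac12\psi(6B)$.
- If $q=\lfloor p/r\rfloor<\lceil B/r\rceil$, then $B>rq\ge p/2$. Hence $q^{-1}16^{-B/(rq)}\ge(r/p)e^{-6B/p}\ge\frac12\psi(6B)$.
- If $q=n<\lceil B/r\rceil$, then $\psi(6B)\le r/B\le r/n$, which is already covered.

For the last two terms, let $\ell=\frac\mu2(\theta(1)-x)^2$, where $x\sim\mathcal N(b_k,w^2)$ and $\mu=\sigma/(\sqrt3w)$. The noise has rank one, and $\mu\le L$ whenever $w\ge D$.

First take all $b_k$ equal to one uniform variable on $[-D,D]$, with $w^2=nKD^2$. By (F3), even a learner with all the data has squared error at least $cD^2$. The risk is therefore at least $cD\sigma/\sqrt{nK}$.

If $\delta\ge D/\sqrt n$, take the $b_k$ independent and uniform on $[-\delta,\delta]$, with $\theta^\circ=0$ and $w^2=n\delta^2$. The same argument gives $c\delta\sigma/\sqrt n$. If $\delta<D/\sqrt n$, then $\delta^2/D^2\le r/n$, which is already covered.

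*The last claim.* For $0<b\le6p$, the value $\psi(b)$ is within a constant factor of $\min\{1,r/b\}$. Apply part (b), and apply part (a) with a sufficiently small constant multiple of $B$. ∎

### A.2. Proof of Lemma 1

A variable supported on two points at distance $\Delta$ has variance at most $\Delta^2/4$. The integer vector $\mathcal Q_\Delta(x)/\Delta$ has $\ell_1$ norm at most $u=m+a\sqrt m/\Delta$. The number of such vectors is at most $2^m\binom{m+\lfloor u\rfloor}{m}\le(2e(1+u/m))^m$. ∎

### A.3. Proof of Lemma 2

Drop the index $k$. Let $Q$ project onto the top $r$ eigenvectors of $\Sigma$, and set
$$
x_i=Qg(\xi_i),\qquad \Gamma=Q\Sigma Q,\qquad \hat\Gamma=\frac1N\sum_ix_ix_i^\top,\qquad \beta=\frac1N\sum_i\|\hat g_i-x_i\|^2 .
$$
Since $A^{-1}\preceq I$, we have $\operatorname{tr}(A^{-1}\Sigma)\le\operatorname{tr}(A^{-1}\Gamma)+\sigma_\perp^2$.

The matrix $A$ depends on the samples, so we compare $\Gamma$ with $\hat\Gamma$ pathwise. Let $Z=(\Gamma-\hat\Gamma)(\Gamma^\dagger)^{1/2}$, where $\dagger$ denotes the pseudoinverse. Almost surely, every $x_i$ lies in the range of $\Gamma$. Using $A^{-2}\preceq A^{-1}$, we get
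$$
\operatorname{tr}\big(A^{-1}(\Gamma-\hat\Gamma)\big)=\langle A^{-1}\Gamma^{1/2},Z\rangle_F\le\tfrac12\operatorname{tr}(A^{-1}\Gamma)+\tfrac12\|Z\|_F^2 .
$$
Consequently,
$$
\operatorname{tr}(A^{-1}\Gamma)\le2\operatorname{tr}(A^{-1}\hat\Gamma)+\|Z\|_F^2\le4\operatorname{tr}(A^{-1}H)+4\beta+\|Z\|_F^2 . \tag{3}
$$
By independence and Assumption 3,
$$
\mathbb E\|Z\|_F^2\le\frac1N\mathbb E\big[\|g\|^2g^\top\Gamma^\dagger g\big]\le\frac{\sigma^2}{N}\operatorname{tr}(\Gamma^\dagger\Sigma)\le\frac{\sigma^2r}{N}\le\nu^2 .
$$
Next, $\operatorname{tail}_r(H)\le\operatorname{tr}((I-Q)H)\le\beta$. The definition of $A$ then gives
$$
\operatorname{tr}(A^{-1}H)\le\sum_{j\le r}\Big(\frac{\nu^2}{r}+\frac{\lambda_j}{G}\Big)+\beta\le\nu^2+\frac{\operatorname{tr}H}{G}+\beta .
$$
By (F1) and admissibility,
$$
\operatorname{avg}_k\mathbb E\|\hat g_i-g_k(\xi_i)\|^2\le2\nu^2. \tag{4}
$$
It follows that $\operatorname{avg}_k\mathbb E\beta\le4\nu^2+2\sigma_\perp^2\le6\nu^2$ and $\operatorname{avg}_k\mathbb E\operatorname{tr}H/G\le(2\sigma^2+4\nu^2)/G\le6\nu^2$. Substituting into (3) and adding $\sigma_\perp^2$ gives $(4\cdot13+4\cdot6+1+1)\nu^2=78\nu^2$. ∎

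### A.4. Proof of Lemma 3

Admissibility gives $G\le\min\{K,n\}$. By (2), we have $t\ge r$ and $e^{-t}\le1/G$.

Let $\bar W=\operatorname{avg}_kW_k$. We first show that
$$
\mathbb E\operatorname{tail}_t(\bar W)\le6t. \tag{5}
$$
If $t=\lceil rG\rceil$, this follows from $\operatorname{tr}\bar W\le rG$. If $t=p$, let $\bar Q$ project onto the top $p$ eigenvectors of $\bar\Sigma$. Since $W_k\preceq(r/\nu^2)H_k$, inequality (4) yields
$$
\mathbb E\operatorname{tail}_p(\bar W)\le\frac r{\nu^2}\operatorname{avg}_k\mathbb E\|(I-\bar Q)\hat g_i\|^2\le\frac r{\nu^2}(2\sigma_\perp^2+4\nu^2)\le6t .
$$

Condition on all $W_k$ and $P_k$, which are independent of $\Phi$. Let the columns of $U$ be the top $\min\{2t,d\}$ orthonormal eigenvectors of $\bar W$. By (F2) with $u=1/4$, the event $\mathcal E=\{s_{\min}(\Phi U)\ge1/2\}$ fails with probability at most $e^{-t}\le1/G$. Define
$$
z^\star=\Phi U\,(U^\top\Phi^\top\Phi U)^{-1}U^\top\theta^\circ\ \text{ on }\mathcal E,\qquad z^\star=0\ \text{ otherwise}.
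$$
Then $\|z^\star\|\le2D$. On $\mathcal E$ we have $U^\top\Phi^\top z^\star=U^\top\theta^\circ$, and hence
$$
\theta^\circ-\Phi^\top z^\star=(I-UU^\top)\theta^\circ-(I-UU^\top)\Phi^\top z^\star .
$$
Given $\Phi U$, the last term is a centered Gaussian vector with covariance $\|z^\star\|^2(I-UU^\top)/m$. Every eigenvalue of $\bar W$ beyond the first $2t$ is at most $\operatorname{tail}_t(\bar W)/t$. So on $\mathcal E$, the conditional mean of $\|\theta^\circ-\Phi^\top z^\star\|_{\bar W}^2$ is at most $D^2\operatorname{tail}_t(\bar W)(1/t+4/m)$. Off $\mathcal E$, this quantity is at most $GD^2$. By (5),
$$
\mathbb E\|\theta^\circ-\Phi^\top z^\star\|_{\bar W}^2\le8D^2 .
$$

If $\|\Phi P_k\|\le2$, then $W_kP_k=W_k$ gives $\|\theta^\circ-\Lambda_kz^\star\|_{W_k}=\|\theta^\circ-\Phi^\top z^\star\|_{W_k}$. By (F2), the opposite event has probability at most $1/G$, and on it $\|\theta^\circ-\Lambda_kz^\star\|^2_{W_k}\le GD^2$. In all cases, $\|\theta^\circ-\Lambda_kz^\star\|\le5D$. Therefore
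$$
\operatorname{avg}_k\mathbb E\|\theta^\circ-\Lambda_kz^\star\|_{A_k}^2\le(8+1+25)D^2=34D^2 .
$$
Finally, $\operatorname{avg}_k\|\theta_k^\star-\theta^\circ\|_{A_k}^2\le2G\delta^2\le2D^2$. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives $72D^2$. ∎

### A.5. Proof of Lemma 4

*Client inequality.* Let $z$ be the server state when client $k$ is visited, and put $u=\theta_k^\star+\Lambda_k(z-z^\star)$. Expanding $\|\theta_{i+1}-u\|_{A_k}^2$ and summing over $i$ gives
$$
\eta\sum_i\langle\nabla_i,\theta_i-u\rangle=\tfrac12\|\theta_1-u\|_{A_k}^2-\tfrac12\|\theta_{N+1}-u\|_{A_k}^2+\frac{\eta^2}2\sum_i\|\nabla_i\|_{A_k^{-1}}^2 .
$$
Let $S=\sum_i\nabla_i$ and $y=\frac\eta G\Lambda_k^\top S$. We have $\|\theta_{N+1}-u\|^2_{A_k}\ge\frac12\|\theta_{N+1}-\theta_1\|^2_{A_k}-\|\theta_1-u\|^2_{A_k}$, and
$$
\|\theta_{N+1}-\theta_1\|_{A_k}^2=\eta^2\|S\|_{A_k^{-1}}^2\ge\frac{\eta^2\|S\|^2}{2G}\ge\frac G8\|y\|^2 .
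$$
Also, $\eta\langle S,u-\theta_k^\star\rangle=G\langle y,z-z^\star\rangle$. Hence
$$
\eta\sum_i\langle\nabla_i,\theta_i-\theta_k^\star\rangle\le\|\theta_1-u\|_{A_k}^2+\frac{\eta^2}2\sum_i\|\nabla_i\|_{A_k^{-1}}^2+G\Big(\langle y,z-z^\star\rangle-\frac{\|y\|^2}{32}\Big). \tag{6}
$$
Since $\|z-z^\star\|\le4D$, the last bracket is negative when $\|y\|>128D$. So (6) also holds with the truncated vector $y_k$ in place of $y$. We now bound the three terms on the right. Let $\varepsilon$ be the risk of the stage, which is finite by Assumptions 1 and 3.

*First term.* We have $\theta_1-u=\Lambda_k(\tilde z-z)+(\Lambda_kz^\star-\theta_k^\star)$. The rounding error is conditionally centered and has independent coordinates. It therefore contributes at most
$$
\frac{D^2}{4rG}\operatorname{tr}(\Lambda_k^\top A_k\Lambda_k)\le\frac{D^2}{4rG}\cdot2G\cdot4r=2D^2 .
$$
By Lemma 3, $\operatorname{avg}_k\mathbb E\|\theta_1-u\|_{A_k}^2\le74D^2$.

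*Second term.* The sample $\xi_i'$ is independent of $(\theta_i,A_k)$. By (F1) and Lemma 2, the average expectation of the second term is at most $\eta^2N(78\nu^2+2L\varepsilon)$.

*Third term.* The reply $\tilde y_k$ is conditionally unbiased for $y_k$. Its conditional second moment is at most $\|y_k\|^2+s^2/4\le2\|y_k\|^2+D^2/G$. Let $z^+$ be the server state after cohort $\mathcal C$. The projection does not increase the distance to $z^\star$, and $|\mathcal C|\le2K/G$. Hence
$$
\sum_{k\in\mathcal C}\mathbb E\langle y_k,z-z^\star\rangle\le\frac{32K}{G}\,\mathbb E\big[\|z-z^\star\|^2-\|z^+-z^\star\|^2\big]+\frac1{64}\sum_{k\in\mathcal C}\mathbb E\Big[2\|y_k\|^2+\frac{D^2}G\Big].
$$
The terms in $\|y_k\|^2$ cancel against those in (6). Summing over cohorts and using $\|z^\star\|\le2D$ bounds the average expectation of the third term by $129D^2$.

*Risk.* By (F1), the average expectation of the left side of (6) is at least $\eta N\varepsilon$. Thus
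$$
\eta N\varepsilon\le203D^2+\eta^2N(78\nu^2+2L\varepsilon).
$$
Admissibility gives $\eta L\le1/4$, so $\varepsilon\le406D^2/(\eta N)+156\eta\nu^2=1663\,D\nu/\sqrt N$.

For local training, use the first identity of this proof with $A_k=I$ and $u=\theta_k^\star$. Since $\operatorname{avg}_k\|\theta_k^\star\|^2\le4D^2$, it gives $\eta N\varepsilon\le2D^2+\eta^2N(\sigma^2+2L\varepsilon)$. Hence $\varepsilon\le17D\nu/\sqrt N$.

*Communication.* By Lemma 1, the downlink takes $O(m\ln(2+rG/m))$ bits. The uplink takes $O(m+\ln(2G))=O(m)$ bits. If $rG\le p$, then $m=\Theta(rG)$. Otherwise, $m=32p$. In both cases the total is $O(p\ln(1+rG/p))$. ∎

### A.6. Proof of Lemma 5

We construct a random instance that uses only the first $M=\rho q$ coordinates, split into $\rho$ blocks of length $q$. Draw $\theta^\circ$ uniformly from $[-D/\sqrt M,D/\sqrt M]^M$. Independently for each client, draw $v=(v_1,\dots,v_\rho)$ uniformly from $[-q^{-1/2},q^{-1/2}]^M$. Let $X\in\mathbb R^{\rho\times M}$ have $v_i$ in block $i$ of row $i$ and zeros elsewhere, so that $\|X\|\le1$. The client's samples are
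$$
\ell(\theta)=\frac\mu2\|X(\theta-x)\|^2,\qquad x\sim\mathcal N(\theta^\circ,w^2I),\qquad w^2=\frac{nD^2}M,\qquad \mu=\frac\tau D\sqrt{\frac q{3n}}\le L .
$$
Every client has the minimizer $\theta^\circ$, and its excess risk is $\frac\mu2\|X(\theta-\theta^\circ)\|^2$. Its noise is Gaussian with covariance $\mu^2w^2(X^\top X)^2$, whose trace is at most $\mu^2w^2\rho=\tau^2/3$. The stated conditions therefore hold.

Fix a client and make its vectors $x_1,\dots,x_n$ public. Given these, its vector $v$ and its private randomness are independent of $\theta^\circ$ and of everything held by the other parties. Regard the server and all other clients as one party that also knows $\theta^\circ$. Let $\mathcal F$ be generated by the $x_i$, the public randomness and the transcript of this link.

By (F4), $\theta^\circ$ is conditionally independent of $(X,\hat\theta)$ given $\mathcal F$. Put $\Gamma_1=\mathbb E[X^\top X\mid\mathcal F]$ and $\Gamma_2=\operatorname{Cov}(\theta^\circ\mid\mathcal F)$. By the arithmetic–geometric mean inequality,
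$$
\mathbb E\big[\|X(\hat\theta-\theta^\circ)\|^2\mid\mathcal F\big]\ge\operatorname{tr}(\Gamma_1\Gamma_2)\ge M(\det\Gamma_1\det\Gamma_2)^{1/M}. \tag{7}
$$
The matrix $\Gamma_1$ is block diagonal with blocks $\mathbb E[v_iv_i^\top\mid\mathcal F]\succeq\operatorname{Cov}(v_i\mid\mathcal F)$. By (F3) and subadditivity of entropy,
$$
\mathbb E\ln(\det\Gamma_1\det\Gamma_2)\ge2h(\theta^\circ,v\mid\mathcal F)-2M\ln(2\pi e).
$$
The mean of the $x_i$ is sufficient for $\theta^\circ$, and its noise variance is $D^2/M$ per coordinate. So (F3) also gives
$$
h(\theta^\circ,v\mid\mathcal F)\ge M\ln\frac{2D}{\sqrt M}+M\ln\frac2{\sqrt q}-\frac M2\ln\frac43-B\ln2 .
$$
Taking expectations in (7) and applying Jensen's inequality yields
$$
\mathbb E\|X(\hat\theta-\theta^\circ)\|^2\ge\frac{12}{(2\pi e)^2}\,\frac{D^2}q\,4^{-B/M}\ge\frac{D^2}{25q}\,4^{-B/M}.
$$
Multiply by $\mu/2$ and average over the clients. The bound holds on average over the random instance, so it holds for some instance. ∎

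### A.7. Proof of Lemma 6

Let $\rho\in\{r,n\}$ and $M=\rho\lfloor d/\rho\rfloor\ge d/2$. Draw $\theta^\circ$ uniformly from $[-D/\sqrt M,D/\sqrt M]^M$, padded with zeros. Split these $M$ coordinates into $\rho$ equal blocks, and let $\theta_{(i)}$ be the projection of $\theta$ onto block $i$. A sample reveals $(i,\theta^\circ_{(i)})$ with probability $1/(2n)$ for each $i$, and is blank otherwise.

A client sees at most $\rho/2$ blocks in expectation. By Markov's inequality, with probability at least $1/3$ it misses $M'\ge M/4\ge d/8$ coordinates. Given its data and the randomness available to it, these coordinates are still independent and uniform. Its transcript has at most $2^d$ values, so (F3) gives
$$
\mathbb E\|\hat\theta-\theta^\circ\|^2\ge\frac13\cdot\frac{M/4}{2\pi e}\cdot\frac{4D^2}{M}\cdot4^{-8}=cD^2, \tag{8}
$$
even when the error is measured only on the first $M$ coordinates.

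For $\rho=n$, let the loss be $\frac L2\|\theta_{(i)}-\theta^\circ_{(i)}\|^2$, and zero for a blank sample. The noise at the optimum vanishes. The excess risk is $L/(4n)$ times the squared error on the first $M$ coordinates, so (8) gives $cLD^2/n$.

For $\rho=r$, let the loss be $\frac\mu2\|\theta-x\|^2$, where $x=2n\theta^\circ_{(i)}$, and $x=0$ for a blank sample. Then $\mathbb Ex=\theta^\circ$. The noise $\mu(\theta^\circ-x)$ of every client lies in the span of the $r$ vectors $\theta^\circ_{(i)}$, and its norm is at most $3\mu nD/\sqrt r$. With $\mu=\sigma\sqrt r/(3nD)\le L$, all four assumptions hold. Now (8) gives risk at least $cD\sigma\sqrt r/n$. ∎

### A.8. Proof of Proposition 1

(a) Let every loss be $\frac L2\|\theta-\theta^\circ\|^2$, with $\theta^\circ$ uniform on $[-D/\sqrt d,D/\sqrt d]^d$. Given the public randomness, a client's model takes at most $2^d$ values. By (F3), its expected squared error is at least $D^2/(2\pi e)$.

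(b) Let $P_V$ be the projection onto $V$. Since $\operatorname{tr}\mathbb EP_V\le d/2$, some fixed unit vector $e$ satisfies $\mathbb E\|(I-P_V)e\|^2\ge1/2$. Take
$$
\ell=\frac\mu2\|\theta-xe\|^2,\qquad x\sim\mathcal N(D,nD^2),\qquad \mu=\frac{\sigma}{D\sqrt{3n}} .
$$
By induction, every iterate has the form $(\sum_ic_ix_i)e+v$ with $v\in V$, where the $c_i$ are independent of the data and of $V$. Projecting the error onto $V^\perp$ gives
$$
\mathbb E\|\hat\theta-De\|^2\ge\frac{D^2}2\,\mathbb E\Big[\Big(1-\sum_ic_i\Big)^2+n\sum_ic_i^2\Big]\ge\frac{D^2}4,
$$
because $n\sum_ic_i^2\ge(\sum_ic_i)^2$. The risk is thus at least $\mu D^2/8\ge D\sigma/(14\sqrt n)$. ∎
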